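# Global solution of the CVaR model for affine stochastic second-order cone complementarity problems with a fixed number of cones

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional value-at-risk (CVaR) model of a stochastic second-order cone complementarity problem minimizes the CVaR of the Fischer–Burmeister merit function. It is nonconvex, and its stationary points need not be nearly optimal. We study its global solution for affine mappings in $R^n$ whose random matrix is bounded and has a strongly monotone mean, and whose constant term is square integrable. The number of cones, the conditioning constant and the accuracy $\varepsilon$ are fixed, while the dimensions of the cones are arbitrary.

First, for a fixed confidence level and failure probability, $O(\log n)$ samples make every global solution of the sample average approximation optimal within a factor $1+\varepsilon$. Second, a randomized algorithm solves the model with finitely many scenarios in polynomial time, within a factor $1+\varepsilon$ and an additive error $\eta$. Its running time is polynomial in $\log(1/\eta)$, and its exponent does not depend on the confidence level. Finally, we prove two lower bounds for a single cone with bounded conditioning. Every method needs $\Omega(\log n)$ samples to reach a certain constant accuracy. Under the randomized exponential time hypothesis, the exponent in the running time cannot be $o(\varepsilon^{-1/16})$.

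**MSC:** 90C33; 90C15; 90C26; 68Q25

**Keywords:** Second-order cone complementarity problem; Conditional value-at-risk; Sample average approximation; Global optimization; Approximation scheme

## 1 Introduction

Write $\mathcal K^l=\{(x_1,x_2)\in R\times R^{l-1}: \|x_2\|\le x_1\}$ for the second-order cone in $R^l$, with $\mathcal K^1=R_+$, and let
$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset R^n .$$
The stochastic second-order cone complementarity problem (SSOCCP) asks for a vector $x$ with
$$x\in\mathcal K,\qquad f(x,\omega)\in\mathcal K,\qquad x^Tf(x,\omega)=0\qquad\text{a.s.} \tag{1.1}$$

Such a vector rarely exists, so one minimizes a risk of the residual instead. Chen and Fukushima [11] proposed the expected residual for linear complementarity problems, and Chen and Lin [12] used CVaR for variational inequalities. Luo and Zhang [18] introduced the CVaR of the Fischer–Burmeister (FB) merit function for (1.1), working on a single cone. Németh and Xiao [21] considered extended second-order cones.

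Luo and Zhang proved that accumulation points of global solutions of the sampled problems solve the model. They also observed that these problems are nonconvex, so that in practice one obtains only stationary points. This leaves two questions open. How many samples are needed? And can a nearly global solution be computed at all?

General sample bounds obtained from covering numbers are linear in $n$ [25]. Global computation has been achieved for other residuals, chosen to make the model convex [3, 13, 28]. We know of no $(1+\varepsilon)$ guarantee for the FB model in variable dimension with an unrestricted number of scenarios. Stationarity does not give one, even when every scenario is affine and strongly monotone (Remark 7.1).

We answer both questions for affine mappings $f(x,\omega)=M(\omega)x+q(\omega)$. Suppose that $\|M(\omega)\|\le\kappa$, that $\mathbf E[M]$ is strongly monotone with modulus $1/\kappa$, and that $q$ is square integrable. Individual scenarios need not be monotone. Let $\alpha$ be the confidence level.

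1. **Samples.** A sample of size $\mathrm{poly}(m,\kappa,1/\varepsilon,1/(1-\alpha))\cdot\log(2n)$ suffices for relative accuracy $\varepsilon$ with constant probability (Theorem 5.1).
2. **Time.** With $N$ scenarios, relative accuracy $\varepsilon$ plus additive accuracy $\eta$ is reached by a randomized algorithm in time $(2nN)^{\mathrm{poly}(m,\kappa,1/\varepsilon)}$ times a polynomial in the input length and $\log(1/\eta)$ (Theorem 6.2). The exponent is independent of $\alpha$, so the expected and the worst-case residual are both covered.
3. **Lower bounds.** For $m=1$ and an absolute constant $\kappa$, order $\log n$ samples are necessary for some constant accuracy (Theorem 7.1). Under the randomized exponential time hypothesis, the exponent cannot be $o(\varepsilon^{-1/16})$ (Theorem 7.2).

The running time is polynomial only when $m$, $\kappa$ and $\varepsilon$ are fixed. Its exponent is large, and we make no claim of practical efficiency.

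Both upper bounds rest on one property of second-order cones. On any ball, each scenario's residual is controlled by $9m$ normalized quadratic functions, with a modulus that depends neither on $n$ nor on the position of the ball (Lemma 4.2).

Several of our tools come from elsewhere. Problems involving a bounded number of quadratic functions are polynomially solvable [7, 16], but the exponents grow with that number, which here is proportional to $N$. Logarithmic dependence on the dimension for classes of quadratic forms appears in the learning of quantum states [1] and in covering-net algorithms [8]. Our matrix update and its potential are those of matrix multiplicative weights [2, 4]. Rounding with random signs follows [20], and the separate treatment of a few large eigenvalues is familiar from [5].

The closest result to Theorem 6.1 that we know is the theorem of Gay et al. [15] on a problem of Kamminga and Rudolph [17]. It concerns whether a unit vector can keep many quadratic forms in prescribed intervals, under the promise that otherwise a noticeable fraction of the conditions fail by a margin. In our model the dependence on the quadratic forms is nonconvex, and the decisive scenarios may have arbitrarily small probability.

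Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_*$ the nuclear norm. The letter $C$ denotes absolute constants that may change between occurrences.

Section 2 collects known facts, and Sect. 3 states the model. Section 4 treats level sets and the local structure of the residual. Sections 5 and 6 prove the bounds on samples and time. Section 7 proves the lower bounds, and Sect. 8 concludes.

## 2 Preliminaries

The Jordan product on $R\times R^{l-1}$ is $x\circ y=(x^Ty,\ x_1y_2+y_1x_2)$. Every $w\in\mathcal K^l$ has a unique square root in $\mathcal K^l$. For $w\ne0$ it is
$$\sqrt w=\Big(\varsigma,\frac{w_2}{2\varsigma}\Big),\qquad \varsigma^2=\tfrac12\Big(w_1+\sqrt{w_1^2-\|w_2\|^2}\Big); \tag{2.1}$$
see [14]. On $\mathcal K$ these operations act blockwise. The FB function and the natural residual are
$$\phi(x,y)=x+y-\sqrt{x\circ x+y\circ y},\qquad \phi_{\rm NR}(x,y)=x-\Pi_{\mathcal K}(x-y),$$
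where $\Pi_{\mathcal K}$ is the metric projection. By [6], $(2-\sqrt2)\|\phi_{\rm NR}\|\le\|\phi\|$. In particular,
$$\|\phi_{\rm NR}(x,y)\|\le2\|\phi(x,y)\|. \tag{2.2}$$

**Lemma 2.1** *If $O$ is an orthogonal map of $R^l$ that fixes $(1,0)$, then $\phi(Ox,Oy)=O\phi(x,y)$ on $\mathcal K^l$. Moreover, there is an absolute constant $\ell_0\ge1$ such that $\phi$ is $\ell_0$-Lipschitz for every $\mathcal K$.*

*Proof* The map $O$ preserves the Jordan product and the cone, which gives the first claim. Sun and Sun [26] proved that $\phi$ is globally Lipschitz for each $\mathcal K^l$. Any four vectors lie, together with $(1,0)$, in a subalgebra isometrically isomorphic to that of some $\mathcal K^{l'}$ with $l'\le5$. So one constant serves all $l$. Summing squares over the blocks extends it to products. □

We also use the following published inequalities. The symbols $e_i$ and $e_{ik}$ denote independent uniform signs.

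**Lemma 2.2**

(a) ([27, Theorem 4.1.1]) *For matrices $B_i$ of a common size, with at most $n$ rows and columns, $\mathbf E\|\sum_ie_iB_i\|\le(2\log(2n)\sum_i\|B_i\|^2)^{1/2}$.*

(b) ([19]) *Let $\mathcal V$ be countable, let $F_i:\mathcal V\to R^D$, and let $\psi_i:R^D\to R$ be $\Gamma_i$-Lipschitz. Then*
$$\mathbf E\sup_{v}\sum_ie_i\psi_i(F_i(v))\le\sqrt2\,\mathbf E\sup_v\sum_{i,k}e_{ik}\Gamma_iF_{ik}(v).$$

(c) (Hanson–Wright [24]) *For $e=(e_i)$, a square matrix $B$ and $t>0$,*
$$\mathcal P(|e^TBe-\operatorname{tr}B|>t)\le2\exp\big(-C^{-1}\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).$$

(d) (Powers–Størmer [22]) *For positive semidefinite $G,G'$, we have $\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*$.*

(e) (Golden–Thompson; see [27]) *For symmetric $H,B$, we have $\operatorname{tr}\exp(H+B)\le\operatorname{tr}(\exp(H)\exp(B))$.*

## 3 The CVaR model and its approximation problems

Let $f(x,\omega)=M(\omega)x+q(\omega)$ and $r(x,\omega)=\|\phi(x,f(x,\omega))\|$. For $\alpha\in[0,1)$, the CVaR model of [18] is
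$$\Theta^*=\min_{x\in R^n}\Theta(x),\qquad \Theta(x)=\min_{u\ge0}\Big\{u+\frac1{1-\alpha}\mathbf E\big[r(x,\omega)^2-u\big]_+\Big\}. \tag{3.1}$$
The case $\alpha=0$ is expected residual minimization. By the dual representation of CVaR [23, 25],
$$\Theta(x)=\max\big\{\mathbf E[w\,r(x,\omega)^2]:\ 0\le w\le(1-\alpha)^{-1},\ \mathbf E w=1\big\}. \tag{3.2}$$

**Definition 3.1** Let $\kappa\ge1$. The problem satisfies *condition* $A(\kappa)$ if $\|M(\omega)\|\le\kappa$ a.s., $\mathbf E\|q\|^2<\infty$, and $d^T\mathbf E[M]d\ge\|d\|^2/\kappa$ for all $d\in R^n$.

Put $L=2\ell_0\kappa$ and $\rho=\Theta^{1/2}$. If $\|M(\omega)\|\le\kappa$, then $r(\cdot,\omega)$ is $L$-Lipschitz by Lemma 2.1. By (3.2), $\rho(x)$ is a maximum of weighted $L^2$-norms of $r(x,\cdot)$, one of which is unweighted. Hence
$$|\rho(x)-\rho(x')|\le L\|x-x'\|,\qquad \mathbf E\,r(x,\omega)^2\le\Theta(x). \tag{3.3}$$

Given independent samples $\omega^1,\dots,\omega^N$, the sample average approximation is (3.1) for the empirical distribution. We denote its objective by $\Theta_N=\rho_N^2$ and its infimum by $\Theta_N^*$.

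In [18], $[t]_+$ is further replaced by $\mu\log(1+\exp(t/\mu))$. This raises the objective by at most $\mu\log2/(1-\alpha)$. A global solution $\hat x$ of the smoothed problem therefore satisfies
$$\Theta_N(\hat x)\le\Theta_N^*+\frac{\mu\log2}{1-\alpha}. \tag{3.4}$$

## 4 Level sets and local structure of the residual

We first bound the diameter of a level set by a multiple of its level.

**Lemma 4.1** *Under $A(\kappa)$, all $x,x'\in R^n$ satisfy*
$$\|x-x'\|\le4\kappa^2\big(\rho(x)+\rho(x')\big).$$
*In particular, $\Theta$ has bounded level sets and attains its minimum.*

*Proof* Put $d=x-x'$ and $a=\phi_{\rm NR}(x,f(x,\omega))-\phi_{\rm NR}(x',f(x',\omega))$. Firm nonexpansiveness of $\Pi_{\mathcal K}$ gives $(d-a)^T(a-Md)\ge0$. With (2.2), this yields
$$d^TMd\le a^T(d+Md)\le4\kappa\|d\|\,\big(r(x,\omega)+r(x',\omega)\big).$$
Take expectations and use (3.3). □

Call $g(z)=z^TAz+b^Tz$ a *feature* if $A$ is symmetric, $\|A\|\le1$, $\|b\|\le1$, and one of $A,b$ is zero. A feature takes values in $[-1,1]$ on the unit ball.

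**Lemma 4.2** *Fix $x^0\in R^n$, $R>0$ and a scenario $\omega$ with $\|M(\omega)\|\le\kappa$. One can construct features $g_1,\dots,g_{9m}$ such that*
$$|r(x^0+Rz,\omega)-r(x^0+Rz',\omega)|\le2LR\sqrt{m\Delta} \tag{4.1}$$
*whenever $\Delta:=\max_k|g_k(z)-g_k(z')|\le2$.*

*Proof* Let $y^0=f(x^0,\omega)$ and consider one block. Let $S$ be the span of $(1,0)$ and the corresponding blocks of $x^0$ and $y^0$. Then $\dim S\le3$.

Let $a$ and $b$ be the corresponding blocks of $z$ and $Mz/\kappa$. Both are images of $z$ under linear contractions. Let $V$ be the matrix whose two columns are the projections of $a$ and $b$ onto $S^\perp$, and put $G=V^TV$. As features we take

- the coordinates of $a$ and $b$ in an orthonormal basis of $S$, and
- the three distinct entries of $G$.

We add zero functions if there are fewer than nine. Primes denote the same objects for $z'$.

The matrices $V'V^T$ and $G'^{1/2}G^{1/2}$ have the same nonzero singular values. Minimizing over orthogonal maps $O$ of $S^\perp$ and using Lemma 2.2(d), we get
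$$\begin{aligned}\min_O\|OV-V'\|_F^2&=\operatorname{tr}G+\operatorname{tr}G'-2\|G'^{1/2}G^{1/2}\|_*\\&\le\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*\le4\Delta .\end{aligned}$$
Extend a minimizing $O$ by the identity on $S$. Then
$$\|Oa-a'\|^2+\|Ob-b'\|^2\le6\Delta^2+4\Delta\le16\Delta .$$

The map $O$ fixes $(1,0)$ and the blocks of $x^0$ and $y^0$. By Lemma 2.1, applying it to both arguments of $\phi$ leaves the norm of $\phi$ unchanged. Do this in every block. The rotated pair of arguments at $z$ is then within $4\kappa R\sqrt{m\Delta}$ of the pair at $z'$, and (4.1) follows from the Lipschitz bound. □

The constant in (4.1) does not involve $\|x^0\|$ or $\|q\|$. We may therefore take $R$ proportional to the optimal residual, however small that is. This is the source of relative error bounds below.

## 5 Convergence analysis

**Theorem 5.1** *Assume $A(\kappa)$. Let $\varepsilon,\zeta\in(0,1)$ and $\eta\ge0$, and suppose that*
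$$N\ge C\Big(\frac{m\kappa^6}{(1-\alpha)\,\varepsilon\,\zeta^2}\Big)^4\log(2n). \tag{5.1}$$
*Then, with probability at least $1-\zeta$, the empirical problem satisfies $A(2\kappa)$, and every $\hat x$ with*
$$\Theta_N(\hat x)\le(1+\varepsilon\zeta/6)\,\Theta_N^*+\eta \tag{5.2}$$
*satisfies $\Theta(\hat x)\le(1+\varepsilon)\Theta^*+2\eta$.*

*Proof* Let $x^*$ minimize $\Theta$. Put $r_*=r(x^*,\cdot)$ and $\sigma^2=\Theta^*+\eta$. Write $\mathbf E_N$ for the empirical mean.

*Step 1: localization.* Symmetrization and Lemma 2.2(a) give
$$\mathbf E\|\mathbf E_NM-\mathbf EM\|\le2\kappa\sqrt{2\log(2n)/N}.$$
By (5.1) and Markov's inequality, the empirical problem satisfies $A(2\kappa)$ with probability at least $1-\zeta/3$.

Inserting the optimal $u$ for $\Theta(x^*)$ into the empirical objective shows that $\mathbf E\,\Theta_N(x^*)\le\Theta^*$. Hence, with probability at least $1-\zeta/3$,
$$\Theta_N(x^*)\le3\Theta^*/\zeta. \tag{5.3}$$

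On these two events, (5.2) gives $\Theta_N(\hat x)\le6\sigma^2/\zeta$. Lemma 4.1 then puts $\hat x$ in the ball $\mathcal B$ with center $x^*$ and radius
$$R=70\kappa^2\sigma/\sqrt\zeta .$$
If $\sigma=0$, we are done. Otherwise let $\Lambda=LR$. By (3.3) and (5.3), both $\rho$ and $\rho_N$ are at most $2\Lambda$ on $\mathcal B$. For $x\in\mathcal B$ we may thus restrict $u$ to $[0,4\Lambda^2]$ in both the true and the empirical version of (3.1).

*Step 2: reduction to a centered process.* For $v=(z,s)$ with $\|z\|\le1$ and $s\in[0,1]$, define
$$h_v(\omega)=\big[r(x^*+Rz,\omega)^2-4\Lambda^2s\big]_+-r_*(\omega)^2,\qquad Z=\sup_v|(\mathbf E_N-\mathbf E)h_v| .$$
On $\mathcal B$, the function $\Theta_N-\Theta$ differs from the constant $(\mathbf E_N-\mathbf E)r_*^2/(1-\alpha)$ by at most $Z/(1-\alpha)$. With (5.2) and (5.3), this gives
$$\Theta(\hat x)-\Theta^*\le\Theta_N(\hat x)-\Theta_N(x^*)+\frac{2Z}{1-\alpha}\le\frac\varepsilon2\Theta^*+\eta+\frac{2Z}{1-\alpha}. \tag{5.4}$$

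*Step 3: the expectation of $Z$.* Since $h_{(0,0)}=0$, symmetrization gives
$$\mathbf EZ\le\frac4N\,\mathbf E\sup_v\sum_ie_ih_v(\omega^i).$$
Put $W=r_*+2\Lambda$, so that $\mathbf EW^2\le9\Lambda^2$. Condition on the sample and write $W_i=W(\omega^i)$. Let $F_i(v)\in R^{9m+1}$ consist of $s$ and the features of Lemma 4.2 for $x^*$, $R$ and $\omega^i$.

For $\nu\in(0,1]$ we have $\sqrt{m\Delta}\le\nu+m\Delta/(4\nu)$. So (4.1) gives
$$\begin{aligned}|h_v(\omega^i)-h_{v'}(\omega^i)|&\le4\Lambda W_i\sqrt{m\Delta}+2\Lambda W_i|s-s'|\\&\le4\Lambda W_i\nu+\Gamma_i\|F_i(v)-F_i(v')\|,\end{aligned}$$
where $\Gamma_i=3m\Lambda W_i/\nu$. Consequently the function
$$\psi_i(y)=\inf_{v'}\big\{h_{v'}(\omega^i)+\Gamma_i\|y-F_i(v')\|\big\}$$
is $\Gamma_i$-Lipschitz and satisfies $|\psi_i(F_i(v))-h_v(\omega^i)|\le4\Lambda W_i\nu$.

Apply Lemma 2.2(b) on a countable dense set of indices $v$, and bound each of the $9m+1$ coordinates separately. For a coordinate with features $z^TA_iz+b_i^Tz$, the supremum is at most
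$$\Big\|\sum_ie_i\Gamma_iA_i\Big\|+\Big\|\sum_ie_i\Gamma_ib_i\Big\| .$$
For the coordinate $s$ it is at most $|\sum_ie_i\Gamma_i|$. Lemma 2.2(a) now yields
$$\mathbf E_e\sup_v\sum_ie_ih_v(\omega^i)\le4\Lambda\nu\sum_iW_i+Cm\Big(\log(2n)\sum_i\Gamma_i^2\Big)^{1/2}.$$
Average over the sample and choose $\nu=m(\log(2n)/N)^{1/4}$, which is at most $1$. We obtain
$$\mathbf EZ\le C\Lambda^2m\Big(\frac{\log(2n)}N\Big)^{1/4}\le C\,\frac{m\kappa^6\sigma^2}{\zeta}\Big(\frac{\log(2n)}N\Big)^{1/4}.$$

By (5.1) and Markov's inequality, $2Z/(1-\alpha)\le\varepsilon\sigma^2/2$ with probability at least $1-\zeta/3$. Substituting this in (5.4) completes the proof. □

By (3.4), the theorem applies to global solutions of the smoothed problems of [18], with $\eta=\mu\log2/(1-\alpha)$.

## 6 Global solution of the approximation problems

In this section there are $N$ scenarios $(M_i,q_i)$ with probabilities $p_i$ and residuals $r_i$. All data, including $\alpha$, are rational, and $I$ is the input length. Formula (3.2) becomes
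$$\Theta(x)=\max\Big\{\sum_iw_ir_i(x)^2:\ 0\le w_i\le\frac{p_i}{1-\alpha},\ \sum_iw_i=1\Big\}. \tag{6.1}$$
A maximizing $w$ is found by sorting. If $1-\alpha\le\min_ip_i$, then $\Theta=\max_ir_i^2$.

We first compete with the best point of a given ball. The algorithm keeps a center $\bar z$ and a covariance matrix $\Sigma$, from which it draws candidates. If a candidate is poor, then with probability independent of $\alpha$, its own CVaR weights select a feature on which it differs from the best point. One of six moves then makes progress.

**Algorithm 6.1** The input includes $x^0$, $R>0$ and $\tau\in(0,1)$. Construct the $9mN$ features of Lemma 4.2. With a sufficiently small absolute constant $c_0>0$, set
$$\gamma=\frac{\tau^2}{80m},\qquad \delta=\frac{c_0\gamma^2}{\log(18mN)},\qquad T=\big\lceil130\gamma^{-4}\lceil\log(n+1)\rceil\big\rceil .$$
Start from $\bar z=0$ and the $n\times n$ matrix $H=0$. Perform $T$ rounds of the following steps.

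1. Compute the spectral decomposition
$$\Sigma=\frac{\exp(H)}{1+\operatorname{tr}\exp(H)}=\sum_l\lambda_lv_lv_l^T .$$
Let $P$ be the orthogonal projection onto $V=\operatorname{span}\{v_l:\lambda_l>\delta\}$.
2. Draw signs $e_l$, put $\xi=\sum_{\lambda_l\le\delta}e_l\sqrt{\lambda_l}\,v_l$ and $z=\bar z+\xi$, and record $x=x^0+Rz$.
3. Find a maximizer $w$ in (6.1) at $x$. Draw a scenario according to $w$, and then one of its $9m$ features uniformly. Call its coefficients $A$ and $b$.
4. Make one of the following six moves, chosen uniformly:
   - (a$^\pm$) $\bar z\leftarrow\bar z\pm\frac\gamma{25}(2A\bar z+b)$ and $H\leftarrow0$;
   - (b$^\pm$) $H\leftarrow H\pm\frac\gamma2A$;
   - (c) $H\leftarrow H-\frac\gamma2P$;
   - (d) $\bar z\leftarrow\bar z+v$ and $H\leftarrow0$, with $v$ uniform in the ball of radius $2$ about the origin of $V$.

The next theorem needs no monotonicity.

**Theorem 6.1** *Suppose that $\|M_i\|\le\kappa$ for all $i$. With probability at least $(2nN)^{-C(m/\tau^2)^5}$, Algorithm 6.1 records a point $x\in R^n$ with*
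$$\rho(x)\le\min_{\|x'-x^0\|\le R}\rho(x')+\tau LR. \tag{6.2}$$

*Proof* Let $x^\dagger=x^0+Rz^\dagger$ attain the minimum, and write $d=z^\dagger-\bar z$. Initially $\|d\|\le1$. Define
$$\Psi(H)=\log(1+\operatorname{tr}\exp(H))-d^THd .$$
Then $\Psi(0)=\log(n+1)$. If $\|d\|\le1$, then $\Psi\ge0$, because $d^THd\le\max\{0,\lambda_{\max}(H)\}$.

Call a round *productive* in any of the following cases:

- move (a) decreases $\|d\|^2$ by at least $\gamma^2/25$;
- move (b) or (c) decreases $\Psi$ by at least $\gamma^2/4$;
- move (d) decreases $\|d\|^2$ by at least $3\gamma/4$.

Consider an initial sequence of productive rounds. It preserves $\|d\|\le1$. It changes the center at most $25\gamma^{-2}$ times, and at most $S=\lfloor4/(3\gamma)\rfloor$ of these changes are moves (d). For each center it contains at most $4\gamma^{-2}\log(n+1)$ moves (b) or (c). Its length is therefore less than $T$.

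Fix a state reached by such a sequence, so that $\|d\|\le1$ and $\|\bar z\|\le2$. We analyze the next round.

*Step 1: concentration.* Let $\Sigma'=(\mathrm{Id}-P)\Sigma$. For a feature $g$, put $h=2A\bar z+b$. Then $\|h\|\le5$ and
$$g(z)-g(\bar z)=h^T\xi+\xi^TA\xi,\qquad g(z^\dagger)-g(\bar z)=h^Td+d^TAd. \tag{6.3}$$
Since $\|\Sigma'\|\le\delta$ and $\operatorname{tr}\Sigma'\le1$, the matrix $B=\Sigma'^{1/2}A\Sigma'^{1/2}$ satisfies $\|B\|\le\delta$ and $\|B\|_F^2\le\delta$. Also $\|\Sigma'^{1/2}h\|^2\le25\delta$.

Apply Lemma 2.2(c), Hoeffding's inequality and a union bound over the features. For small $c_0$, with probability at least $1/2$,
$$|h^T\xi+\xi^TA\xi-\operatorname{tr}(A\Sigma')|\le\gamma\qquad\text{for all features}. \tag{6.4}$$
Fix signs for which (6.4) holds, and suppose that the recorded point $x$ violates (6.2).

*Step 2: a separating feature.* Let $\|\cdot\|_w$ be the $L^2$-norm with weights $w$. We have $\rho(x)=\|r(x)\|_w$ and $\rho(x^\dagger)\ge\|r(x^\dagger)\|_w$. Hence
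$$\|r(x)-r(x^\dagger)\|_w>\tau LR .$$
On the other hand, $\|z-z^\dagger\|\le\|\xi\|+\|d\|\le2$, so every $|r_i(x)-r_i(x^\dagger)|$ is at most $2LR$. The scenarios for which this difference exceeds $\tau LR/2$ thus have total weight at least $3\tau^2/16$.

By (4.1), each of these scenarios has a feature with
$$|g(z)-g(z^\dagger)|>\frac{\tau^2}{16m}=5\gamma. \tag{6.5}$$
The algorithm draws such a feature with probability at least $\tau^2/(48m)\ge\gamma$.

*Step 3: a productive move.* Combine (6.3)–(6.5) with $|\operatorname{tr}(AP\Sigma)|\le\operatorname{tr}(P\Sigma)$. At least one of the following holds:
$$\text{(i) } |h^Td|>\gamma,\qquad \text{(ii) } |d^TAd-\operatorname{tr}(A\Sigma)|>\gamma,\qquad \text{(iii) } \operatorname{tr}(P\Sigma)>2\gamma .$$

In case (i), one of the moves (a$^\pm$) decreases $\|d\|^2$ by at least $2\gamma^2/25-\gamma^2\|h\|^2/625\ge\gamma^2/25$.

Next, let $B$ be symmetric with $\|B\|\le1$ and $d^TBd-\operatorname{tr}(B\Sigma)>\gamma$. Lemma 2.2(e) and the inequality $\exp(t)\le1+t+t^2$ for $|t|\le1$ give
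$$\Psi\big(H+\tfrac\gamma2B\big)-\Psi(H)\le\frac\gamma2\operatorname{tr}(B\Sigma)+\frac{\gamma^2}4-\frac\gamma2d^TBd\le-\frac{\gamma^2}4 .$$
Taking $B=\pm A$ settles case (ii). Taking $B=-P$ settles case (iii) when $\|Pd\|^2\le\gamma$.

In the remaining case, $\|Pd\|^2>\gamma$. Since $\dim V\le1/\delta$, move (d) draws $v$ with $\|v-Pd\|\le\sqrt\gamma/2$ with probability at least $\beta=(\sqrt\gamma/4)^{1/\delta}$. For such $v$,
$$\|d-v\|^2=\|d\|^2-\|Pd\|^2+\|Pd-v\|^2\le\|d\|^2-3\gamma/4 .$$

*Step 4: the success probability.* Given signs satisfying (6.4), we have shown that one of three things is true:

- the recorded point satisfies (6.2);
- the round is productive through (a), (b) or (c) with probability at least $\gamma/6$;
- the round is productive through (d) with probability at least $\beta\gamma/6$.

Suppose that the first $t$ rounds were productive and that $s$ of them were moves (d). Backward induction on $t$ shows that the remaining rounds record a point satisfying (6.2) with probability at least $(\gamma/12)^{T-t}\beta^{S-s}$. The induction starts at $t=T-1$, where a further productive round is impossible and only the first alternative remains.

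Take $t=s=0$. Since $m\le n$,
$$T\log(12/\gamma)+S\log(1/\beta)\le C\gamma^{-5}\log(2nN),$$
which proves the theorem. □

**Remark 6.1** The algorithm can be implemented with polynomial bit complexity per round. Let $\gamma'$ be a small constant multiple of $\gamma^2$.

- Replace $\Sigma$ by a positive semidefinite matrix of trace at most one, with a computed spectral decomposition, within $\gamma'$ in nuclear norm. Define $V$ and $P$ from this matrix, so that no eigenvalue gap is needed.
- Compute the residuals to within $\gamma'LR$, and take $w$ optimal for the computed values.
- Round the features and $z,v,\bar z,H$ to within $\gamma'$ in norm, and realize the random choices with finitely many bits.

These changes perturb the normalized inequalities above by $O(\gamma')$, while each productive round gains at least $\gamma^2/25$. Only absolute constants are affected.

**Theorem 6.2** *Assume $A(\kappa)$ with a known $\kappa$, and let $\varepsilon,\eta,\zeta\in(0,1)$. A randomized algorithm returns, with probability at least $1-\zeta$, a point $x$ with*
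$$\Theta(x)\le(1+\varepsilon)\Theta^*+\eta .$$
*Its running time is*
$$(2nN)^{C(m\kappa^6/\varepsilon^2)^5}\cdot\mathrm{poly}\big(I,\log(1/\eta),\log(1/\zeta)\big).$$

*Proof* Start from $x^0=0$. Given $x^t$, stop if $\Theta(x^t)\le\eta$. Otherwise put
$$R_t=8\kappa^2\rho(x^t),\qquad\tau=\frac{\varepsilon}{32\kappa^2L}.$$
By Lemma 4.1, the ball with center $x^t$ and radius $R_t$ contains a global minimizer.

Run Algorithm 6.1 independently on this ball, and let $x^{t+1}$ be the best recorded point. By Theorem 6.1, $(2nN)^{C(m/\tau^2)^5}\log(2/\zeta')$ runs ensure, with probability at least $1-\zeta'$, that
$$\rho(x^{t+1})\le\sqrt{\Theta^*}+\frac\varepsilon4\rho(x^t).$$
If the first $t$ stages succeed, then $\rho(x^t)\le(1+\varepsilon/3)\sqrt{\Theta^*}+4^{-t}\rho(0)$. Using $(a+b)^2\le(1+\varepsilon/8)a^2+9b^2/\varepsilon$, we get
$$\Theta(x^t)\le(1+\varepsilon)\Theta^*+\frac9\varepsilon\,16^{-t}\,\Theta(0).$$
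It suffices to take $t=O(\log(2+\Theta(0)/(\varepsilon\eta)))$ stages and $\zeta'=\zeta/t$.

In finite precision, use a rational upper bound within a factor two of $R_t$ and reduce $\tau$ by a constant factor. The stopping test, performed up to a factor two, keeps $\log(1/R_t)$ at most $O(\log(2/\eta))$. □

Combining the two theorems solves the original model.

**Corollary 6.1** *Fix $m$, $\kappa$ and $\varepsilon\in(0,1)$, and assume $A(\kappa)$. Suppose that independent samples of $(M,q)$ are available as rational data. From $O((1-\alpha)^{-4}\log(2n))$ samples one can compute, with probability at least $2/3$, a point with $\Theta(x)\le(1+\varepsilon)\Theta^*+\eta$. The time is polynomial in the total length of the samples and of $\alpha$, and in $\log(1/\eta)$.*

*Proof* Use Theorem 5.1 with $\zeta=1/6$ and $\eta/2$. Solve the empirical problem by Theorem 6.2 with parameters $2\kappa$, $\varepsilon/36$, $\eta/2$ and $1/6$. □

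## 7 Lower bounds

Let $\mathcal K=\mathcal K^n$ with $n\ge2$. For $x=(x_1,x_2)$, put $t=\|x_2\|$. If $t>0$, then $p_j=x_{2,j}^2/t^2$ defines a probability vector on $\{1,\dots,n-1\}$. We write $p(S)=\sum_{j\in S}p_j$.

Both lower bounds use the following construction. Two scenarios push the minimizers away from the axis of the cone. The remaining scenarios then impose convex or concave costs on the numbers $p(S)$.

**Lemma 7.1** *There are absolute rational constants $\kappa_0,\theta>0$ and $0<c_1\le C_1$ with the following property. Let $\alpha\in[0,1)$, and let $Q$ be a distribution on pairs $(S,\pm)$ with $S\subseteq\{1,\dots,n-1\}$. One can construct a problem, with one scenario for each pair and two further scenarios, such that:*

(i) *all its matrices are diagonal with entries in $[1/\kappa_0,\kappa_0]$, and $\Theta^*\le0.32$;*

(ii) *if $\Theta(x)\le\Theta^*+\epsilon$ with $\epsilon\le0.05$, then $t>0$, and $p$ minimizes*
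$$G(p)=\mathbf E_Q\,h_\pm(p(S))$$
*over the simplex to within $\epsilon/\theta$. Here $h_\pm$ are smooth functions on $[0,1]$, depending only on $(x_1,t)$, with*
$$h_+''\ge c_1,\qquad h_-''\le-c_1,\qquad c_1\le h_-'\le C_1. \tag{7.1}$$

*Proof* *Step 1: two base scenarios.* Let
$$f_A(x)=\frac x{200}+(1,0),\qquad f_B(x)=\Big(x_1-10,\ \frac{x_2}{200}\Big).$$
If $y=(y_1,\beta x_2)$, then $x$ and $y$ share a Jordan frame. In terms of the scalar FB function,
$$\|\phi(x,y)\|^2=\tfrac12\phi(x_1-t,\,y_1-\beta t)^2+\tfrac12\phi(x_1+t,\,y_1+\beta t)^2 .$$
So $r_A$ and $r_B$ are functions of $(x_1,t)$ that do not depend on $n$. Put $\bar\Theta=(r_A^2+r_B^2)/2$.

The scalar function $\phi(a,b)$ is nondecreasing in each argument and is at most $\min\{a,b\}$. Suppose that $t=0$. If $x_1\le5$, then $r_B^2\ge25$. If $x_1\ge5$, then $r_A^2\ge(6-\sqrt{26})^2>0.8$. Hence $\bar\Theta>0.4$ on the axis.

At $(x_1,t)=(10,10)$ we have $0.4\le r_A^2\le0.605$ and $r_B^2\le0.00625$, so $\bar\Theta\le0.306$. The set
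$$\mathcal Z=\{(x_1,t):t\ge0,\ \bar\Theta\le0.39\}$$
therefore contains $(10,10)$ and misses the axis. It is compact by Lemma 4.1. Fix a rational $t_0>0$ with $t\ge t_0$ on $\mathcal Z$.

*Step 2: test scenarios.* Let $D_S$ be diagonal with entries $3$ on $S$ and $2$ elsewhere. For an integer $\Upsilon$, put
$$y=f_{S,\pm}(x)=(x_1\pm\Upsilon t_0,\ \Upsilon D_Sx_2).$$
With $\pi=p(S)$, we have $x_2^Ty_2=\Upsilon t^2(2+\pi)$ and $\|y_2\|^2=\Upsilon^2t^2(4+5\pi)$.

Let $w=x\circ x+y\circ y$. Then $\|\phi(x,y)\|^2=\|x+y\|^2+w_1-2(x+y)^T\sqrt w$. By (2.1), this is a function of
$$x_1,\quad y_1,\quad\|x_2\|^2,\quad x_2^Ty_2,\quad\|y_2\|^2,$$
and it is analytic where $w_1>\|w_2\|$. Denote the squared residual by $h_\pm(x_1,t,\pi)$.

By homogeneity, $\Upsilon^{-2}h_\pm=\|\phi(x/\Upsilon,y/\Upsilon)\|^2$. The five quantities for this scaled pair are polynomials in $(1/\Upsilon,x_1,t,\pi)$. At $1/\Upsilon=0$ and on $\mathcal Z\times[0,1]$, the scaled pair has
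$$w_1^2-\|w_2\|^2=\big(t^2(4+5\pi)-t_0^2\big)^2\ge9t_0^4 .$$
Hence, as $\Upsilon\to\infty$,
$$\Upsilon^{-2}h_\pm\longrightarrow2\big(t\sqrt{4+5\pi}\mp t_0\big)^2$$
uniformly on $\mathcal Z\times[0,1]$, together with two derivatives in $\pi$.

The limit is at least $2t_0^2$. Its first derivative is positive, and its second derivative is $\pm25\,t\,t_0(4+5\pi)^{-3/2}$. We can thus fix $\Upsilon$, $c_1$ and $C_1$ so that (7.1) holds and
$$\max\{r_A^2,r_B^2\}\le h_\pm\le C_1\qquad\text{on }\mathcal Z\times[0,1]. \tag{7.2}$$
Put $\kappa_0=\max\{200,3\Upsilon\}$.

*Step 3: probabilities.* Fix a rational $\theta>0$ with $\theta\le1/40$ and $\theta C_1\le0.01$. Give the test scenarios total probability $\theta(1-\alpha)$, distributed according to $Q$. Give $A$ probability $(1-\theta)(1-\alpha)/2$, and give the rest to $B$.

By (3.2), $\Theta\ge(1-\theta)\bar\Theta$ everywhere. So $\Theta\ge0.38$ when $(x_1,t)\notin\mathcal Z$.

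When $(x_1,t)\in\mathcal Z$, (7.2) shows that a maximizer in (3.2) gives full weight to all test scenarios. Therefore
$$\Theta(x)=\theta\,G(p)+(1-\theta)\,\Theta_0(x_1,t), \tag{7.3}$$
where $\Theta_0$ does not depend on $p$ and equals $\bar\Theta$ if $r_A\ge r_B$. Evaluating at $(10,10)$ gives $\Theta^*\le0.32$.

A point as in (ii) has $\Theta(x)\le0.37$, so $(x_1,t)\in\mathcal Z$. Every probability vector occurs for some point with the same $(x_1,t)$. Claim (ii) now follows from (7.3). □

**Remark 7.1** For $\alpha=0$, the objective in Lemma 7.1 is continuously differentiable [10] and even in $x_2$. Its minimizer on the axis is therefore a stationary point. The value there is at least $0.39>1.2\,\Theta^*$.

**Theorem 7.1** *There is an absolute constant $\varepsilon_0>0$ with the following property, for every $\alpha\in[0,1)$. Suppose that a procedure sees $N$ independent samples and, for every problem on $\mathcal K^n$ satisfying $A(\kappa_0)$, returns $x$ with $\Theta(x)\le(1+\varepsilon_0)\Theta^*$ with probability at least $1/2$. Then*
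$$N\ge\log_{3/2}\frac{n-1}2 .$$

*Proof* For $j\in\{1,\dots,n-1\}$, let $Q_j$ be the law of $(S,-)$, where indices enter $S$ independently. The index $j$ enters with probability $1/4$, and every other index with probability $1/2$. Then $\mathbf E\,p(S)=1/2-p_j/4$.

By concavity, $h_-$ lies above its chord on $[0,1]$, with equality at the endpoints. So $G(p)$ exceeds the value of $G$ at the $j$th vertex of the simplex by at least
$$\frac{(h_-(1)-h_-(0))(1-p_j)}4\ge\frac{c_1(1-p_j)}4 .$$
Choose $\varepsilon_0<\min\{0.05,\theta c_1/8\}$. By Lemma 7.1, a successful output has $p_j>1/2$, and hence identifies $j$.

Let $\mathcal P_j$ be the law of the sample for $Q_j$. Let $\mathcal P_0$ be its law when all indices enter with probability $1/2$. The likelihood ratio of $\mathcal P_j$ to $\mathcal P_0$ is at most $(3/2)^N$. The events $\{p_j>1/2\}$ are disjoint, so
$$\frac{n-1}2\le\sum_j\mathcal P_j(p_j>1/2)\le(3/2)^N. \qquad\square$$

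Unless the exponential time hypothesis (ETH) fails, the $k$-clique problem on a graph with vertex set $U$ cannot be solved in time $F(k)|U|^{o(k)}$ for any computable $F$ [9]. The same reduction applies to randomized algorithms under the randomized ETH.

**Theorem 7.2** *Fix a rational $\alpha\in[0,1)$. Consider problems on a single cone, with finitely many scenarios whose matrices are diagonal with entries in $[1/\kappa_0,\kappa_0]$. Suppose that an algorithm returns $x$ with $\Theta(x)\le(1+\varepsilon)\Theta^*+\varepsilon$ with probability at least $2/3$.*

(i) *Its running time is not polynomial in $I$ and $1/\varepsilon$, unless $\mathrm{NP}=\mathrm{RP}$.*

(ii) *Its running time is not $F(\varepsilon)\,I^{o(\varepsilon^{-1/16})}$ for any computable $F$, unless the randomized ETH fails.*

*Proof* We reduce from $k$-clique with $3\le k\le|U|$, for a graph with at least one edge.

*Step 1: the instance.* Divide the coordinates of $x_2$ into $K=\binom k2$ groups, indexed by the pairs $\{a,b\}\subset\{1,\dots,k\}$. Group $\{a,b\}$ has one coordinate for each assignment of two adjacent vertices to $a$ and $b$. A *check* consists of an index $a$ and two distinct groups whose pairs contain $a$. There are at most $k^3$ checks.

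Identify $U$ with a subset of $\mathbb F_2^l$, where $2^l\le2|U|$. Let $\chi$ be a uniformly random affine function $\mathbb F_2^l\to\{0,1\}$. Its values at distinct vertices are uniform and pairwise independent. Put $\vartheta=c_1^2/(64C_1^2k^9)$, and define $Q$ as follows.

- With probability $1-\vartheta$, take $(B,+)$ for a uniformly random group $B$.
- With probability $\vartheta$, choose a uniformly random check $(a,B,B')$ and a random $\chi$. Take $(S,-)$, where $S$ consists of the coordinates in $B\cup B'$ that assign to $a$ a vertex $v$ with $\chi(v)=1$.

Lemma 7.1 gives a problem whose length is bounded by a fixed polynomial in $|U|$.

*Step 2: the value of a clique.* Suppose that a $k$-clique exists, and number its vertices. Let $p^c$ put mass $1/K$ on the corresponding coordinate of each group. For every check, $p^c(S)$ is $0$ or $2/K$ with equal probability. Hence
$$G(p^c)=(1-\vartheta)h_+(1/K)+\vartheta\bar h,\qquad \bar h=\tfrac12\big(h_-(0)+h_-(2/K)\big).$$

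*Step 3: a lower bound for general $p$.* Put $d=(\sum_B(p(B)-1/K)^2)^{1/2}$. By (7.1),
$$\frac1K\sum_Bh_+(p(B))\ge h_+(1/K)+\frac{c_1d^2}{2K}.$$
Rescale each group to mass $1/K$, choosing any such vector on a group of mass zero, and call the result $\tilde p$. For each set $S$ arising from a check,
$$|h_-(p(S))-h_-(\tilde p(S))|\le2C_1d .$$

Fix a check $(a,B,B')$. Let $\pi$ and $\pi'$ be the distributions of the vertex assigned to $a$ under $K\tilde p$ on $B$ and on $B'$. Then $\tilde p(S)=s/K$, where
$$s=\sum_v(\pi+\pi')(v)\,\chi(v)\in[0,2].$$
Pairwise independence gives $\mathbf Es=1$ and
$$\mathbf E[s(2-s)]=1-\big\|(\pi+\pi')/2\big\|^2=:D\ge0 .$$
By (7.1), $h_-(s/K)$ exceeds the chord of $h_-$ over $[0,2/K]$ by at least $c_1s(2-s)/(2K^2)$. Therefore
$$\mathbf E_\chi h_-(\tilde p(S))\ge\bar h+\frac{c_1D}{2K^2}.$$

Suppose that some check has $D\ge1/4$. The mean of $D$ over the checks is then at least $1/(4k^3)$. Using $\vartheta\le1/2$ and $K\le k^2$, we obtain
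$$\begin{aligned}G(p)-G(p^c)&\ge\frac{c_1d^2}{4K}-2\vartheta C_1d+\frac{\vartheta c_1}{8k^7}\\&\ge-\frac{4\vartheta^2C_1^2k^2}{c_1}+\frac{\vartheta c_1}{8k^7}=\frac{\vartheta c_1}{16k^7}.\end{aligned} \tag{7.4}$$
The last quantity is a positive absolute constant times $k^{-16}$.

*Step 4: decoding.* Run the algorithm with $\varepsilon=c_2k^{-16}$, for a sufficiently small absolute constant $c_2>0$. A successful output satisfies $\Theta(x)\le\Theta^*+2\varepsilon$. By Lemma 7.1 and (7.4), every check then has $D<1/4$.

The largest entry of a probability vector is at least its squared norm. So for every check, some vertex has mass above $3/4$ under $(\pi+\pi')/2$, and hence above $1/2$ under both $\pi$ and $\pi'$.

It follows that all groups containing $a$ have the same majority vertex $v_a$. In group $\{a,b\}$, the two majority events intersect, so $v_a$ and $v_b$ are adjacent. Thus $v_1,\dots,v_k$ form a clique. It can be computed from $x$ and verified in polynomial time.

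We have therefore decided $k$-clique with one-sided error. Both assertions follow because $1/\varepsilon=k^{16}/c_2$. □

## 8 Conclusions

Consider affine problems satisfying $A(\kappa)$, with a fixed number of second-order cones and fixed $\kappa$ and $\varepsilon$. Although the CVaR model is nonconvex, it can be solved globally in randomized polynomial time, within a factor $1+\varepsilon$ and an arbitrarily small additive error. For a fixed confidence level, logarithmically many samples in the dimension suffice.

Already on a single cone with bounded conditioning, this order of sample size is optimal for small $\varepsilon$. Under the randomized ETH, a power of $1/\varepsilon$ in the exponent of the running time is also unavoidable.

We have not determined the best power of $1/\varepsilon$ or the best dependence on $m$ and $\kappa$. Nonlinear mappings are not covered, because Lemma 4.2 uses the affine structure.
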